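# Black-Box Reductions in Mechanism Design without Bernoulli Factories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a reduction from Bayesian incentive compatible mechanism design to Bayesian algorithm design that is exactly incentive compatible on continuous, multi-dimensional type spaces. With unit-cost real arithmetic, it runs in polynomial time on *every* execution. The reduction of Dughmi, Hartline, Kleinberg and Niazadeh uses Bernoulli factories and is polynomial only in expectation. Suppose that types are independent, values lie in $[0,1]$, and type spaces have constant doubling dimension $\Delta\ge2$. For any fixed $\gamma>0$, our reduction loses $\epsilon$ welfare per agent and makes $O(\epsilon^{-\Delta-2-\gamma})$ calls to the algorithm in total.

We also prove lower bounds, for integer $2^\Delta$ and for reductions that may output only outcomes returned by the algorithm. Every such reduction needs $\Omega(\epsilon^{-\Delta})$ calls in expectation. It needs $\Omega(\epsilon^{-\Delta-2})$ if its outcome comes from one final call and its earlier calls ignore the reports or hide them among many replicas. This class contains both our reduction and theirs, so its optimal exponent is $\Delta+2$.

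## 1. Introduction

We strengthen the main theorem of Dughmi, Hartline, Kleinberg and Niazadeh (2021), henceforth DHKN, and show that little room for improvement remains: *exact Bayesian incentive compatibility can be achieved in worst-case polynomial time, with a nearly optimal number of calls to the algorithm.*

A black-box reduction is given an allocation algorithm as an oracle. It must produce a Bayesian incentive compatible (BIC) mechanism with almost the same expected welfare. Hartline and Lucier (2010) found one for single-dimensional types. Bei and Huang (2011) and Hartline, Kleinberg and Malekian (2015) treated multi-dimensional types. The latter obtained exact incentive compatibility for finite type spaces and approximate incentive compatibility in general. DHKN removed this last approximation by sampling exactly from exponential weights, given only samples of the weights.

Their sampler has no bound on its running time, and no such sampler can have one. A procedure that flips a bounded number of coins has output probabilities that are polynomials in the biases, and exponential weights are not polynomials. The factory-based transformation of Cai, Oikonomou, Velegkas and Zhao (2021) and the combinatorial factories of Paes Leme and Niazadeh (2026) are likewise efficient in expectation. We show that the reduction does not need unbounded time.

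**Theorem 1.1.** *Fix $\Delta\ge2$ and $\gamma>0$. Consider $n$ agents with independent types, values in $[0,1]$, and type spaces of doubling dimension at most $\Delta$. For every $\epsilon\in(0,1/2)$ there is a reduction with the following properties.*

1. *It is exactly BIC and interim individually rational.*
2. *Each agent's expected value is at least her expected value under the algorithm, minus $\epsilon$.*
3. *Every execution makes $O(\epsilon^{-\Delta-2-\gamma})$ calls and takes time $n\cdot\mathrm{poly}(1/\epsilon)$ in the real-number model of Section 2.*
4. *All calls but the last are chosen nonadaptively, without looking at the reports.*

*If time $n\cdot\exp(O(\log^2(1/\epsilon)))$ is allowed, then $O(\epsilon^{-\Delta-2}\log^6(1/\epsilon))$ calls suffice.*

For comparison, the bounds of DHKN, which were not optimized, multiply out to $\tilde O(\epsilon^{-8\Delta-14})$ expected calls for each agent.

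**Exact Noise from Samples.** Our replacement for Bernoulli factories is simple. Take a fixed number of bounded samples with mean $w$, add wide uniform noise to each, and compute the median. Away from its tails, the median has exactly the law of $w+\xi$, where the law of $\xi$ does not depend on the source. The linearizing effect of uniform noise is known in signal processing as *dither* (Schuchman 1964). We pair the median with a convex function whose gradient does not depend on where in the tails the median falls. The expected allocation is then the gradient of a convex function of the unknown means, which is what incentive compatibility requires.

**Stationarity without a Matching.** The reductions above replace each report by a *surrogate* type. They must do so without changing the distribution that the other agents face, a property called *stationarity*. DHKN enforce it with a perfect matching between surrogates and sampled types called *replicas*, and each replica consumes its own samples. To save calls, we let all replicas share their samples. An unlucky sample can then send every replica to the same surrogate, and an exact reduction cannot ignore this event.

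We therefore drop the matching. From the agent's allocation we subtract an unbiased estimate of its mean, and we add back the uniform distribution. The difficulty is to make the result nonnegative on *every* sample. We achieve this by averaging over a small family of ways to split the sample. Averaging over splits is the idea behind U-statistics (Hoeffding 1948). Our prices are updated online, as in DHKN and Agrawal and Devanur (2015).

**Lower Bounds.** DHKN asked whether exponential dependence on $\Delta$ is necessary. Gergatsouli, Lucier and Tzamos (2019) proved a lower bound exponential in a power of the number of items, for an additive buyer and even for weak approximations. We determine the exponent of $1/\epsilon$ up to an additive 2, and exactly for reductions of the known form. Call a query *blind* if it sees each report only after the report has been shuffled into a list of at least $\epsilon^{-\Delta}$ types from the prior.

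**Theorem 1.2.** *Fix $\Delta$ with $2^\Delta\ge2$ an integer. Consider reductions for doubling dimension $\Delta$ that are $\epsilon$-BIC, lose at most $\epsilon$ per agent, and output only outcomes returned by the (possibly randomized) algorithm.*

1. *Every such reduction makes $\Omega(\epsilon^{-\Delta})$ expected calls on some instance.*
2. *If the outcome is always the answer to a designated final call and all earlier calls are blind, the bound is $\Omega(\epsilon^{-\Delta-2})$.*

The second part covers replica-surrogate matchings with the market sizes used by DHKN, as well as our reduction. Within this class, exactness and a worst-case guarantee cost nothing in the exponent. For unrestricted reductions we do not close the gap between $\Delta$ and $\Delta+2$.

**Organization.** Section 2 fixes the model, and Section 3 develops the sampling tools. Section 4 solves the single-agent multiple-urns problem with a fixed number of samples. Section 5 proves Theorem 1.1, and Section 6 proves Theorem 1.2.

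## 2. Basics of Bayesian Mechanism Design

Agent $i$ draws her type from a prior $F^i$, independently of the others. Type $t$ has value $v(t,o)\in[0,1]$ for outcome $o$, and utilities are quasi-linear. A mechanism is *$\epsilon$-BIC* if no type gains more than $\epsilon$ by misreporting. The gain is taken in expectation over the other agents' truthful reports and all of the mechanism's randomness. BIC means $0$-BIC.

The distance between two types is $\sup_o|v(t,o)-v(t',o)|$. A type space has *doubling dimension* at most $\Delta$ if each of its subsets splits into at most $2^\Delta$ parts of at most half the diameter.

A reduction may sample the priors, evaluate $v$, and call the algorithm $\mathcal A$ on any type profile. A randomized algorithm uses fresh coins on each call. Each of these operations costs one step, as does real arithmetic, an exponential or logarithm, or a uniform draw from $[0,1)$. Our bounds on the number of calls do not depend on this convention.

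Following DHKN, an *urn* is a distribution over outcomes that can only be sampled. Given $m\ge2$ urns, let $v_j(t)$ be the expected value of type $t$ for urn $j$, and let $\mathbf v(t)=(v_1(t),\dots,v_m(t))$. Write $\mathbf u=(1/m,\dots,1/m)$. Let $P$ be the orthogonal projection that subtracts from a vector the average of its coordinates.

The next lemma combines the convexity criterion of Rochet (1987) with the implicit payments of Archer et al. (2004).

**Lemma 2.1.** *Suppose a procedure uses draws from the urns to map any $[0,1]$-valued valuation $t$ to a probability vector $x(t)$. Suppose $\mathbf E\,x(t)=\nabla\Psi(\mathbf v(t))$ for a differentiable convex function $\Psi$. Then assigning an urn according to $x(t)$ is incentive compatible and individually rational under suitable payments. These payments have nonnegative expectation and need one more draw from each urn.*

*Proof.* Let $\hat{\mathbf v}$ list the reported values of the extra draws, and let $\theta$ be uniform on $[0,1]$. Charge $\langle\hat{\mathbf v},x(t)-x(\theta t)\rangle$, computing both vectors from the original draws. A report with mean vector $\mathbf v'$ pays $\langle\mathbf v',\nabla\Psi(\mathbf v')\rangle-\Psi(\mathbf v')+\Psi(0)\ge0$ in expectation. A type with mean vector $\mathbf v$ who makes this report has utility
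$$\langle\mathbf v-\mathbf v',\nabla\Psi(\mathbf v')\rangle+\Psi(\mathbf v')-\Psi(0)\le\Psi(\mathbf v)-\Psi(0).$$
Truthful reporting attains equality, and $\Psi(\mathbf v)-\Psi(0)\ge\langle\nabla\Psi(0),\mathbf v\rangle\ge0$. ∎

## 3. Exact Noise from Samples

### 3.1 The Dithered Median

Let $\mathrm{clip}$ be the projection onto $[-2,2]$, applied to vectors coordinatewise. For odd $k$, let $\xi$ be the median of $k$ independent uniform variables on $[-3,3]$. It has a density, and Hoeffding's inequality gives
$$\Pr[\xi\ge\rho]=\Pr[\xi\le-\rho]\le e^{-k\rho^2/18}\qquad(\rho>0).\tag{1}$$

**Definition 3.1.** The *dithered median* of samples $z_1,\dots,z_k\in[-1,1]$ with dithers $U_1,\dots,U_k\in[0,1)$ is
$$\mathrm{clip}\big(\mathrm{median}_c\,(z_c+6U_c-3)\big).$$

**Lemma 3.2.** *Suppose the samples and dithers are independent, every sample has mean $w$, and the dithers are uniform. Then the dithered median has the law of $\mathrm{clip}(w+\xi)$.*

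*Proof.* For $\tau\in[-2,2]$ we have $|\tau-z_c|\le3$, so
$$\Pr[z_c+6U_c-3\le\tau]=\mathbf E\,\frac{3+\tau-z_c}{6}=\frac{3+\tau-w}{6}.$$
The number of dithered samples that are at most $\tau$ therefore has the same binomial law as when every $z_c$ equals $w$. Hence the distribution functions of the median and of $w+\xi$ agree on $[-2,2]$. This determines the clipped law. ∎

### 3.2 Estimates that Agree on Every Sample

The reduction needs several independent estimates of one mean. Independent estimates sometimes disagree. We give a small family of ways to form them, such that on every sample almost all of the ways produce agreement. The construction uses limited independence (see Bellare and Rompel 1994) and shifts modulo one (Cranley and Patterson 1976).

**Lemma 3.3.** *Let $B$ be a power of two, let $D\ge2$ be even, and let $\rho,\delta\in(0,1)$. Let $k\ge144D\rho^{-2}(2/\delta)^{2/D}$ be odd, and put $K=Bk$. There is an explicit set of at most $(2K)^D$ seeds with the following properties. Each seed $\sigma$ splits $K$ samples in $[-1,1]$ and $K$ dithers into parts $0,\dots,B-1$. It computes an estimate $y_{\sigma,a}$ from part $a$ alone, in polynomial time.*

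*(a) Fix a seed. Under the assumptions of Lemma 3.2, $y_{\sigma,a}$ has the law of $\mathrm{clip}(w+\xi)$, and $\Pr[|y_{\sigma,a}-w|>\rho]\le\delta$.*

*(b) Fix any samples and dithers, and let $\bar z$ be the average of all $K$ samples. For each $a$, at most a $\delta$ fraction of the seeds have $|y_{\sigma,a}-\bar z|>\rho$.*

*Proof.* Index the samples and dithers by $(c,a)\in[k]\times\mathbb Z_B$. Let $G$ be the power of two in $[12/\rho,24/\rho)$. A seed specifies pairs
$$(s_c,h_c)\in\mathbb Z_B\times\{0,1/G,\dots,(G-1)/G\},\qquad c\in[k],$$
which are uniform and $D$-wise independent under a uniform seed. To obtain them, evaluate a polynomial of degree less than $D$ at $k$ points of a binary field and keep $\log_2(BG)$ bits of each value. A field of size at most $2K$ suffices.

Let $y_{\sigma,a}$ be the dithered median of the samples $z_{c,a+s_c}$ with dithers $(U_{c,a}+h_c)\bmod1$. For a fixed seed the parts are disjoint and the shifted dithers are independent and uniform. So Lemma 3.2 gives the law in (a).

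For (b), let $\tau=\bar z\pm\rho$, and let $I_c$ indicate that the $c$-th dithered sample is at most $\tau$. Over a uniform seed, the mean of $k^{-1}\sum_cI_c$ is within $1/G$ of $1/2\pm\rho/6$. So $|y_{\sigma,a}-\bar z|>\rho$ forces one of the two sums to deviate from its mean by at least $k\rho/12$.

The $D$-th central moment of each sum is the same as under full independence. Integrating Hoeffding's bound shows that it is at most $(kD)^{D/2}$. By Markov's inequality, the fraction of failing seeds is at most $2(144D/(k\rho^2))^{D/2}\le\delta$. The same calculation with independent uniform dithers gives $\Pr[|\xi|>\rho]\le\delta$, which completes (a). ∎

## 4. The Single-Agent Multiple-Urns Problem

In this problem one agent must be assigned, truthfully, to a nearly best urn. DHKN solve it with $O(m^2(\log m/\epsilon)^5)$ draws in expectation.

Fix $\epsilon\le1/10$ and put $\lambda=(\ln m)/\epsilon$. For estimates $y\in[-2,2]^m$ and prices $p\in\mathbb R^m$, define
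$$\pi_j(y,p)=\frac{e^{\lambda(y_j-p_j)}}{\sum_{j'}e^{\lambda(y_{j'}-p_{j'})}},\qquad
g_j(y,p)=\begin{cases}0&y_j=-2,\\ \pi_j(y,p)&|y_j|<2,\\ 1&y_j=2.\end{cases}$$
The vector $\pi$ maximizes $\langle y-p,\cdot\rangle$ plus $1/\lambda$ times the entropy. Therefore
$$\langle y-p,\pi(y,p)\rangle\ge\max_j(y_j-p_j)-\epsilon.\tag{2}$$
The vector $g$ need not sum to one, but it has exactly the right incentives.

**Lemma 4.1.** *Let $\boldsymbol\xi$ consist of $m$ independent copies of $\xi$. For each $p$, the map $w\mapsto\mathbf E\,g(\mathrm{clip}(w+\boldsymbol\xi),p)$ is the gradient of a convex function $\Phi_p$.*

*Proof.* The function $h(y)=\lambda^{-1}\ln\sum_j\exp(\lambda(\max\{y_j,-2\}-p_j))$ is convex, and its slope in each coordinate lies in $[0,1]$. Define
$$\tilde h(y)=\min\Big\{h(y-e)+\sum_je_j\ :\ e_j\ge0\text{ and }y_j-e_j\le2\text{ for all }j\Big\}.$$
This is a partial minimum of a jointly convex function over a convex set, so it is convex. The objective is nondecreasing in each $e_j$, so
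$$\tilde h(y)=h(\mathrm{clip}\,y)+\sum_j(y_j-2)^+.$$
Thus $\tilde h$ is Lipschitz and has gradient $g(\mathrm{clip}\,y,p)$ wherever no coordinate equals $\pm2$. Since $\boldsymbol\xi$ has a density, we may differentiate $\Phi_p(w)=\mathbf E\,\tilde h(w+\boldsymbol\xi)$ under the expectation. ∎

A *pair for urn $j$* consists of a draw $o$ from urn $j$ and an independent draw $o'$ from a uniformly random urn. For type $t$ it yields the sample $v(t,o)-v(t,o')\in[-1,1]$. The mean of this sample is the $j$-th coordinate of $w(t)=P\mathbf v(t)$.

> **Algorithm 1: Dithered Urn Selection**
>
> 1. Let $k$ be the least odd integer at least $18\epsilon^{-2}\ln(4m^2/\epsilon)$. Draw $k$ pairs for each urn $j$, and let $y_j$ be the dithered median of the report's samples.
> 2. Compute $b_j=\Pr[y_j=2\mid\text{samples}]$, a probability over the dithers alone.
> 3. Set $X_j=\pi_j(y,0)\,\mathbf 1[|y_j|<2]+b_j$ and output $x=\mathbf u+(1-\epsilon)PX$.

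**Theorem 4.2.** *Algorithm 1, with the payments of Lemma 2.1, is exactly incentive compatible and has expected welfare at least $\max_jv_j(t)-5\epsilon$. It always makes $O(m\epsilon^{-2}\log(m/\epsilon))$ draws and runs in polynomial time.*

*Proof.* The number $b_j$ is the probability that a majority of $k$ independent coins of known biases come up heads. Dynamic programming computes it in $O(k^2)$ steps. Samples are at most $1$, so $b_j\le\Pr[\xi\ge1]\le\epsilon/m$ by (1). Hence $\sum_jX_j\le1+\epsilon$ always, and
$$x_j=(1-\epsilon)X_j+\frac{1-(1-\epsilon)\sum_{j'}X_{j'}}{m}\ge0.$$
So $x$ is a probability vector.

We have $\mathbf EX=\mathbf E\,g(y,0)$. By Lemmas 3.2 and 4.1, $\mathbf Ex$ is the gradient of the convex function $\langle\mathbf u,\mathbf v\rangle+(1-\epsilon)\Phi_0(P\mathbf v)$. So Lemma 2.1 applies.

The welfare is $\langle\mathbf u,\mathbf v\rangle+(1-\epsilon)\mathbf E\langle w,g(y,0)\rangle$. By (1), $\|y-w\|_\infty\le\epsilon$ except with probability $\epsilon/(2m)$. On that event, (2) gives $\langle w,g\rangle\ge\max_jw_j-3\epsilon$. Otherwise $\langle w,g\rangle\ge-m$. Therefore $\mathbf E\langle w,g\rangle\ge\max_jw_j-4\epsilon$, and the welfare bound follows. ∎

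Even without incentive constraints, $\Omega(m/\epsilon^2)$ draws are necessary (Mannor and Tsitsiklis 2004).

## 5. A Black-Box Reduction in Worst-Case Polynomial Time

### 5.1 Balanced Urn Selection

We now require in addition that a type drawn from a prior $F$ be assigned a uniformly random urn. Define
$$\varphi(t,p)=\max_j(v_j(t)-p_j),\qquad\bar\varphi(p)=\mathbf E_{t\sim F}\,\varphi(t,p),\qquad\mathrm{OPT}(q)=\inf_p\{\bar\varphi(p)+\langle p,q\rangle\}.$$
For a probability vector $q$, $\mathrm{OPT}(q)$ lies in $[0,1]$. It is the dual form of the best welfare among assignments that use urn $j$ with probability $q_j$.

The infimum may be restricted to $p\in[0,1]^m$. To see this, shift $p$ so that its least coordinate is $0$, and then cap the coordinates at $1$. Neither step increases the objective.

Fix an even $D\ge2$ and set
$$S=\lceil\log_2(1/\epsilon)\rceil,\quad M=\Big\lceil\frac{225m^2}{\epsilon^3}\Big\rceil,\quad\rho=\frac1{20\lambda},\quad R=m(S+1)(SM+1),\quad\delta=\frac{\epsilon}{2mR}.$$
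Apply Lemma 3.3 with $B$ the power of two in $(S,2S]$ and the least admissible $k$. Since $1/\delta=O((m/\epsilon)^5)$,
$$K=O\big(D\,\epsilon^{-2}\log^3(m/\epsilon)\,(m/\epsilon)^{10/D}\big).\tag{3}$$

The algorithm has $S$ stages, and stage $a$ allocates probability mass $2^{-a}$. It learns prices from part $0$ of the sample, aiming at a target load $q_a$. It then allocates using part $a$, which the prices have not seen. The resulting load may miss the target by a constant factor, and the next stage's target corrects for this. Because constant relative error is tolerated, estimates of accuracy about $\epsilon$ suffice. Below, $\mathrm{avg}_\ell$ is the average over $\ell\in[M]$.

> **Algorithm 2: Balanced Urn Selection**
>
> *Input:* a report $t$, and $K$ pairs for each urn.
>
> 1. Draw replicas $r_{a,\ell}\sim F$ for $a\in[S]$ and $\ell\in[M]$. Give the report and each replica its own $mK$ uniform dithers.
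> 2. For every seed $\sigma$, do the following.
>    - For each of these types $r$ and each $a\in\{0,\dots,S\}$, form the vector $y_a(r)$. Its $j$-th coordinate is the estimate $y_{\sigma,a}$ computed from $r$'s samples for urn $j$.
>    - Set $q_1=\mathbf u$. For $a=1,\dots,S$, set $p_{a,1}=0$ and compute, for $\ell=1,\dots,M$,
>    $$\pi_{a,\ell}=\pi(y_0(r_{a,\ell}),p_{a,\ell}),\qquad g_{a,\ell}=g(y_a(r_{a,\ell}),p_{a,\ell}),\qquad p_{a,\ell+1}=p_{a,\ell}+\epsilon(\pi_{a,\ell}-q_a).$$
>    End the stage by setting $q_{a+1}=2q_a-\mathrm{avg}_\ell\,g_{a,\ell}$.
>    - Set $X^\sigma=\sum_{a=1}^S2^{-a}\,\mathrm{avg}_\ell\,g(y_a(t),p_{a,\ell})$ and $Y^\sigma=\sum_{a=1}^S2^{-a}\,\mathrm{avg}_\ell\,g_{a,\ell}$.
> 3. Output $x(t)=\mathbf u+(1-\epsilon)\,\mathrm{avg}_\sigma\,P(X^\sigma-Y^\sigma)$.

The running time is always at most $(2K)^D\,\mathrm{poly}(m,K,1/\epsilon)$.

**Theorem 5.1.** *Algorithm 2 has the following properties.*

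*(I) On every execution, $x(t)$ is a probability vector.*

*(II) For every fixed realization of the pairs, the expectation of $x(t)$ over $t\sim F$, the replicas and the dithers is $\mathbf u$.*

*(III) If the pairs are independent, there is a differentiable convex $\Psi$ with $\mathbf E\,x(t)=\nabla\Psi(\mathbf v(t))$ for every report $t$.*

*(IV) If the pairs are independent and $t\sim F$, then $\mathbf E\langle\mathbf v(t),x(t)\rangle\ge\mathrm{OPT}(\mathbf u)-20\epsilon$.*

**Proof overview.** Step I fixes the sample and varies the seed, using Lemma 3.3(b). The other steps fix the seed. Step II exchanges the report with a replica. Step III uses the independence of the parts. Step IV shows that each stage leaves a target that can still be filled efficiently.

### 5.2 Proof of Theorem 5.1

**Step I: feasibility.** Call a seed *good* if the following holds for the report and for every replica $r$: the vectors $y_0(r),\dots,y_S(r)$ lie in $(-2,2)^m$ and are pairwise within $2\rho$ in each coordinate. Each seed involves $R$ estimates. So by Lemma 3.3(b), on every execution at most a fraction $R\delta=\epsilon/(2m)$ of the seeds are not good.

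Fix a good seed. Every vector $g(\cdot,\cdot)$ that it computes is a probability vector, and coordinatewise
$$g_{a,\ell}\le e^{4\lambda\rho}\,\pi_{a,\ell}\le\tfrac54\,\pi_{a,\ell}.\tag{4}$$
We show by induction that $q_a$ is a probability vector with $q_a\ge2^{1-a}\mathbf u$ for all $a\le S+1$. This holds for $a=1$. Assume it for some $a\le S$, so that every coordinate of $q_a$ is at least $\epsilon/m$. The price update gives
$$\|p_{a,M+1}\|_2^2=\sum_\ell\Big(2\epsilon\langle p_{a,\ell},\pi_{a,\ell}-q_a\rangle+\epsilon^2\|\pi_{a,\ell}-q_a\|_2^2\Big).\tag{5}$$
By (2),
$$\langle p_{a,\ell},\pi_{a,\ell}-q_a\rangle\le\langle y_0(r_{a,\ell}),\pi_{a,\ell}-q_a\rangle+\epsilon\le4+\epsilon.$$
Also $\|\pi_{a,\ell}-q_a\|_2^2\le2$. So (5) is at most $9\epsilon M$, and
$$\|\mathrm{avg}_\ell\,\pi_{a,\ell}-q_a\|_2=\frac{\|p_{a,M+1}\|_2}{\epsilon M}\le\frac3{\sqrt{\epsilon M}}\le\frac\epsilon{5m}.\tag{6}$$
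Thus $\mathrm{avg}_\ell\,\pi_{a,\ell}\le\frac65q_a$, and (4) gives $\mathrm{avg}_\ell\,g_{a,\ell}\le\frac32q_a$. Hence $q_{a+1}\ge q_a/2$. Its coordinates sum to one, which completes the induction.

Telescoping gives $Y^\sigma=\mathbf u-2^{-S}q_{S+1}\le\mathbf u$. Both $X^\sigma$ and $Y^\sigma$ have coordinate sum $1-2^{-S}$. Therefore, for a good seed,
$$\mathbf u+P(X^\sigma-Y^\sigma)=X^\sigma+(\mathbf u-Y^\sigma)\ge X^\sigma\ge0.\tag{7}$$
For any seed, $X^\sigma$ and $Y^\sigma$ lie in $[0,1]^m$, so every coordinate of $P(X^\sigma-Y^\sigma)$ is at least $-2$. It follows that
$$x_j(t)\ge\frac1m-(1-\epsilon)\Big(\frac1m+2\cdot\frac\epsilon{2m}\Big)\ge0.$$
The coordinates of $x(t)$ sum to one by construction.

**Step II: stationarity.** Fix the pairs and the seed. The price $p_{a,\ell}$ is determined by earlier replicas and their dithers. The replica $r_{a,\ell}$ and a report $t\sim F$, each with its dithers, have the same law, and each is independent of this price. Hence $\mathbf EX^\sigma=\mathbf EY^\sigma$, which proves (II). The same exchange shows that
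$$\mathbf E\langle\mathbf v(t),X^\sigma\rangle=\mathbf E\sum_{a=1}^S2^{-a}V_a,\qquad\text{where }V_a=\mathrm{avg}_\ell\langle\mathbf v(r_{a,\ell}),g_{a,\ell}\rangle\ge0.\tag{8}$$

**Step III: incentives.** Fix the seed and the report. The price $p_{a,\ell}$ depends only on the replicas, their dithers, and parts $0,\dots,a-1$ of the pairs. The vector $y_a(t)$ depends only on part $a$ and the report's dithers. So the two are independent.

Different urns use independent pairs and dithers. Hence $y_a(t)$ has the law of $\mathrm{clip}(P\mathbf v(t)+\boldsymbol\xi)$. Neither the prices nor $Y^\sigma$ depend on the report. By Lemma 4.1, (III) holds with
$$\Psi(\mathbf v)=\langle\mathbf u,\mathbf v\rangle+(1-\epsilon)\,\mathrm{avg}_\sigma\,\mathbf E\Big[\sum_{a=1}^S2^{-a}\,\mathrm{avg}_\ell\,\Phi_{p_{a,\ell}}(P\mathbf v)-\langle Y^\sigma,P\mathbf v\rangle\Big].$$
The prices and gradients are bounded, so we may differentiate under the expectation.

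**Step IV: welfare.** Fix the seed. Let $\mathcal E$ be the event that all $R$ estimates are within $\rho$ of their true means. By Lemma 3.3(a), it fails with probability at most $\epsilon/(2m)$. On $\mathcal E$ the seed is good.

Let $\mathcal E'$ be the event that, in every stage,
$$\mathrm{avg}_\ell\big[\varphi(r_{a,\ell},p_{a,\ell})-\bar\varphi(p_{a,\ell})\big]\ge-\epsilon
\quad\text{and}\quad
\sup_{p\in[0,1]^m}\big[\mathrm{avg}_\ell\,\varphi(r_{a,\ell},p)-\bar\varphi(p)\big]\le3\epsilon.$$
For each $p$, the values of $\varphi(\cdot,p)$ lie in an interval of length one, and $\varphi$ is $1$-Lipschitz in $p$ for the maximum norm. Apply the Azuma–Hoeffding inequality to the first condition. Apply Hoeffding's inequality on an $\epsilon$-net to the second. Then $\mathcal E'$ fails with probability at most $S(1+(2/\epsilon)^m)e^{-2M\epsilon^2}\le\epsilon$.

Assume both events, and put $V'_a=\mathrm{avg}_\ell\langle\mathbf v(r_{a,\ell}),\pi_{a,\ell}\rangle$. The vectors $\mathbf v(r)$ and $w(r)$ differ by a constant vector, and $\rho\le\epsilon$. So (2) gives
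$$\langle\mathbf v(r_{a,\ell})-p_{a,\ell},\pi_{a,\ell}\rangle\ge\varphi(r_{a,\ell},p_{a,\ell})-3\epsilon.$$
Since (5) is nonnegative, $\mathrm{avg}_\ell\langle p_{a,\ell},\pi_{a,\ell}-q_a\rangle\ge-\epsilon$. With the first condition of $\mathcal E'$, these two bounds give
$$V'_a\ge\mathrm{avg}_\ell\big[\bar\varphi(p_{a,\ell})+\langle p_{a,\ell},q_a\rangle\big]-5\epsilon\ge\mathrm{OPT}(q_a)-5\epsilon.\tag{9}$$

By (4), each $2\pi_{a,\ell}-g_{a,\ell}$ is a probability vector. So for every $p\in[0,1]^m$,
$$\bar\varphi(p)+3\epsilon\ge\mathrm{avg}_\ell\langle\mathbf v(r_{a,\ell})-p,\;2\pi_{a,\ell}-g_{a,\ell}\rangle\ge2V'_a-V_a-\langle p,q_{a+1}\rangle-\epsilon,$$
where the last step uses (6). Thus $\mathrm{OPT}(q_{a+1})\ge2V'_a-V_a-4\epsilon$. Combining this with (9),
$$V_a\ge2\,\mathrm{OPT}(q_a)-\mathrm{OPT}(q_{a+1})-14\epsilon.$$
Multiplying by $2^{-a}$ and summing gives $\sum_a2^{-a}V_a\ge\mathrm{OPT}(\mathbf u)-15\epsilon$.

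The two events fail with total probability at most $2\epsilon$, so (8) yields $\mathbf E\langle\mathbf v(t),X^\sigma\rangle\ge\mathrm{OPT}(\mathbf u)-17\epsilon$. The difference
$$\langle\mathbf v(t),\mathbf u+P(X^\sigma-Y^\sigma)\rangle-\langle\mathbf v(t),X^\sigma\rangle$$
is nonnegative on $\mathcal E$ by (7), and it is always at least $-3m$. Its expectation is therefore at least $-2\epsilon$. Averaging over seeds,
$$\mathbf E\langle\mathbf v(t),x(t)\rangle\ge(1-\epsilon)(\mathrm{OPT}(\mathbf u)-19\epsilon)\ge\mathrm{OPT}(\mathbf u)-20\epsilon.\qquad∎$$

### 5.3 The End-to-End Reduction

The number of surrogates comes from the standard chaining bound for empirical measures (Dudley 1969).

**Lemma 5.2.** *Let $\Delta\ge2$ and $m=\lceil S^22^{\Delta S}\rceil$. Draw $s_1,\dots,s_m$ independently from a prior $F$ on a type space of doubling dimension at most $\Delta$. Let $W$ be the supremum of $|\mathbf E_Ff-\mathrm{avg}_jf(s_j)|$ over $1$-Lipschitz functions $f$. Then $\mathbf EW\le4\epsilon$.*

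*Proof.* Take nested partitions in which level $l$ has at most $2^{\Delta l}$ cells of diameter at most $2^{-l}$. Let $\hat F$ be the empirical distribution. Telescoping $f$ along representatives of the cells gives
$$W\le2\cdot2^{-S}+\sum_{l=1}^S2^{1-l}\sum_{C\text{ at level }l}|F(C)-\hat F(C)|.$$
By Cauchy–Schwarz, the inner sum has expectation at most $\sqrt{2^{\Delta l}/m}$. Since $\Delta\ge2$, each level contributes at most $2^{1-S}/S$. ∎

> **Algorithm 3: The Reduction**
>
> 1. For each agent, draw a list of $m$ surrogates from her prior.
> 2. Call $\mathcal A$ on a first batch of $2m(K+1)$ profiles and a second batch of $mK$ profiles. Every coordinate of every profile is an independent uniform entry of that agent's list.
> 3. For each agent, the draws from urn $j$ are the first-batch outcomes in which her index was $j$. The draws from a random urn are the second-batch outcomes.
>    - If some urn has at most $K$ draws, choose her surrogate uniformly and charge nothing.
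>    - Otherwise choose it by Algorithm 2 and charge as in Lemma 2.1.
> 4. Call $\mathcal A$ on the chosen surrogates and output the result.

*Proof of Theorem 1.1.* Condition on all the lists, and consider one agent with list $s_1,\dots,s_m$. Her urn $j$ is the law of $\mathcal A$'s output when her input is $s_j$ and the other inputs are uniform on their lists.

Property (II) holds for every realization of the calls. So, conditional on all calls in step 2, the other agents' chosen indices are independent and uniform. They are also independent of our agent's choice. If she has type $t$ and receives index $j$, her expected value is therefore $v_j(t)$, even though the agents share their samples.

Now condition only on the lists and on her own indices in the first batch. These indices determine which case of step 3 applies. In the first case her report is ignored. In the second, her draws are independent and have the required laws, so (I), (III) and Lemma 2.1 apply. Hence the mechanism is BIC and interim individually rational.

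By a Chernoff bound, the first case has probability at most $me^{-(K+1)/4}\le\epsilon$. So by (IV), her expected value given the lists is at least $\mathrm{OPT}(\mathbf u)-21\epsilon$. Each $\varphi(\cdot,p)$ is $1$-Lipschitz, and $\varphi(s_j,p)\ge v_j(s_j)-p_j$. Therefore
$$\mathrm{OPT}(\mathbf u)\ge\mathrm{avg}_j\,v_j(s_j)-W.$$
Over the random lists, the expectation of $\mathrm{avg}_jv_j(s_j)$ is her expected value under $\mathcal A$. By Lemma 5.2 her total loss is at most $25\epsilon$, and we rescale $\epsilon$.

There are $O(mK)$ calls, with $m=O(\epsilon^{-\Delta}\log^2(1/\epsilon))$. Taking $D$ to be an even constant at least $20(\Delta+2)/\gamma$ in (3) gives $O(\epsilon^{-\Delta-2-\gamma})$ calls and polynomial time. Taking $D=2\lceil\ln(m/\epsilon)\rceil$ gives the last sentence of the theorem. ∎

## 6. Lower Bounds

As in Chawla, Immorlica and Lucier (2012), the reduction does not know which outcomes are feasible, so it must output the answer to one of its calls. It may know the type spaces and priors. We count only the calls used to choose the outcome, and payments are unrestricted.

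Throughout this section, $2^\Delta\ge2$ is an integer and $\epsilon\le2^{-10}$. The reduction is $\epsilon$-BIC and loses at most $\epsilon$ per agent for every algorithm.

Choose $\alpha=2^{-h}\in[128\epsilon,256\epsilon)$. Types are uniform on the strings in $\{0,1\}\times[2^\Delta]^{h-1}$. Two distinct strings whose longest common prefix has length $l$ are at distance $2^{-l}$. Splitting a set by the first symbol on which its members differ shows that the doubling dimension is at most $\Delta$. Distinct types are at distance at least $2\alpha$.

An outcome gives each agent a $1$-Lipschitz function from types to $[0,1]$, which specifies her value. The metric of Section 2 is then exactly the string metric. We write a type as $(b,c)\in\{0,1\}\times[N]$, where
$$(512\epsilon)^{-\Delta}\le N=(2\alpha)^{-\Delta}\le\epsilon^{-\Delta}.$$

### 6.1 Arbitrary Reductions

Like Gergatsouli, Lucier and Tzamos (2019), we hide a violation of cyclic monotonicity. In our instance, repairing it requires inverting a permutation.

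**Theorem 6.1.** *For one agent and some deterministic algorithm, the reduction makes at least $N/256$ calls in expectation.*

*Proof.* Let $\beta$ be a uniformly random permutation of the types that always changes the first bit. Let $\mathcal A(s)$ be worth $\alpha$ to type $s$, worth $2\alpha$ to type $\beta(s)$, and worth nothing to the others.

For a uniform truthful report $t$, let $a_0$ be the probability that the reduction outputs $\mathcal A(t)$. Let $a_1$ be the probability that it outputs $\mathcal A(\beta^{-1}(t))$. The welfare guarantee says that
$$\alpha(a_0+2a_1)\ge\alpha-\epsilon.$$
Type $\beta(t)$ gains at most $\epsilon$ by reporting $t$. When we average this constraint over $t$, the payments cancel, and we get
$$\alpha(a_0+2a_1)\ge2\alpha a_0-\epsilon.$$
Adding the two inequalities gives $4\alpha a_1\ge\alpha-2\epsilon$. In particular, $a_1\ge1/8$.

Until $\beta^{-1}(t)$ is queried, it is uniform among the unqueried types with the opposite first bit. So the first $N/16$ calls find it with probability at most $1/16$. The reduction therefore makes more than $N/16$ calls with probability at least $1/16$. ∎

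For one agent and $\Delta\ge2$, this is tight up to logarithms. By Lemma 5.2, it suffices to call $\mathcal A$ on $m$ sampled types and let the agent take her favorite outcome.

### 6.2 Blind Reductions

**Definition 6.2.** For each agent, form a list of at least $\epsilon^{-\Delta}$ types by placing her report at a uniformly random position among independent draws from her prior. A reduction's *blind calls* are those in an initial phase that sees these lists but not the positions. Blind calls may be adaptive. Later calls are unrestricted.

**Theorem 6.3.** *Suppose that on every instance the reduction makes at most $Q_0$ blind calls and $Q_1$ later calls in expectation. Suppose also that one of the following holds.*

*(i) Its outcome is the answer to a call that it designates as final before making it.*

*(ii) There are $n\ge(\Delta+3)\epsilon^{-2}\ln(1/\epsilon)$ agents.*

*Then $16Q_0/N+Q_1\ge1/(128\alpha^2)$.*

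*Proof.* We may assume $Q_0+Q_1\le\epsilon^{-\Delta-2}$, since the claim is immediate otherwise.

**The instance.** For each agent $i$ and each $c\in[N]$, draw an independent hidden sign $\theta_{i,c}$ that equals $-1$ with probability $1/4$. When agent $i$'s input is $(b,c)$, the algorithm draws a fresh independent sign $\zeta_i$ with mean $\alpha\theta_{i,c}$. It gives her the $1$-Lipschitz function
$$f_i(b',c')=\tfrac12\mathbf 1[\zeta_i=(-1)^{b+b'}]+2\alpha\mathbf 1[c'=c].$$
The mean of this function is
$$\bar f_i(b',c')=\tfrac14+\tfrac\alpha4\theta_{i,c}(-1)^{b+b'}+2\alpha\mathbf 1[c'=c].$$
Averaged over the hidden signs, an agent's value under $\mathcal A$ is $\frac14+2\alpha+\frac\alpha8$.

Let $i$ be a uniformly random agent and let $t=(b',c')$ be her type. Write $\tilde t=(1-b',c')$ and $\theta=\theta_{i,c'}$. Let $(b,c)$ be her input in the call whose answer is output, and let $f_i$ be her part of that answer. The welfare guarantee and the incentive constraints between $t$ and $\tilde t$, in which the payments cancel, give
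$$\mathbf Ef_i(t)\ge\tfrac14+2\alpha+\tfrac\alpha8-\epsilon,\qquad\mathbf E\big[\mathbf 1[\theta=-1]\,(f_i(t)-f_i(\tilde t))\big]\ge-\epsilon.\tag{10}$$

**Choosing among answers does not help.** We claim that replacing $f_i$ by $\bar f_i$ changes each expectation in (10) by at most $\epsilon$. In case (i) it changes nothing.

In case (ii), take either quantity and average it over the agents. Let $\eta$ be the change in this average for one call. Given the hidden signs, the types and the earlier calls, $\eta$ is an average of $n$ independent centered terms, each with range at most one. Hoeffding's inequality gives $\mathbf Ee^{n\eta^2}\le3$. Summing over calls, the selected call satisfies $\mathbf Ee^{n\eta^2}\le3(Q_0+Q_1)\le\epsilon^{-\Delta-3}$. Jensen's inequality now gives $\mathbf E|\eta|\le\epsilon$.

**The reduction must learn $\theta$.** Put
$$Z=(-1)^{b+b'}\mathbf 1[c=c'],\qquad Z_\pm=\mathbf E[Z\mid\theta=\pm1],\qquad\mu=\Pr[c\ne c'].$$
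We have $\bar f_i(t)\le\frac14+2\alpha+\frac\alpha4(\theta Z-7\cdot\mathbf 1[c\neq c'])$. The difference $\bar f_i(t)-\bar f_i(\tilde t)$ equals $\alpha\theta Z/2$ when $c=c'$, and it is at most $\alpha/2$ otherwise. So (10) implies
$$\tfrac34Z_+-\tfrac14Z_-\ge\tfrac12+7\mu-8\epsilon/\alpha,\qquad Z_-\le4\mu+16\epsilon/\alpha.$$
Subtracting half of the second inequality from the first gives $\frac34(Z_+-Z_-)\ge\frac12-16\epsilon/\alpha\ge\frac38$. Thus $Z_+-Z_-\ge1/2$.

**Learning $\theta$ takes many calls.** Let $\omega$ consist of $i$, all types and lists, the reduction's coins, and all hidden signs other than $\theta$. The sign $\theta$ is independent of $\omega$. Let $d(\omega)$ be the total variation distance between the laws of the transcript under $\theta=1$ and $\theta=-1$. Since $|Z|\le1$, we have $\mathbf E\,d(\omega)\ge1/4$.

Let $H$ be the event that at most a $16/N$ fraction of agent $i$'s list has second component $c'$. This fraction has expectation at most $2/N$, so $\Pr[H]\ge7/8$. The event $H$ is determined by $\omega$, and $\mathbf E[\mathbf 1_Hd(\omega)]\ge1/8$.

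Let $T$ count the calls in which agent $i$'s input has second component $c'$. Only the answers to these calls depend on $\theta$. Each contributes $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give
$$3\alpha^2\,\mathbf E[\mathbf 1_HT\mid\theta=1]\ge2\,\mathbf E[\mathbf 1_Hd(\omega)^2]\ge\tfrac1{32}.$$
Since $\Pr[\theta=1]=3/4$, it follows that $\mathbf E[\mathbf 1_HT]\ge1/(128\alpha^2)$.

Given the lists and the whole blind phase, agent $i$'s type is a uniform entry of her list. So the conditional probability that $H$ holds and a given blind call counts toward $T$ is at most $16/N$. Hence $\mathbf E[\mathbf 1_HT]\le16Q_0/N+Q_1$. ∎

*Proof of Theorem 1.2.* The first part is Theorem 6.1. The second is Theorem 6.3(i) with $Q_1=1$. ∎

## 7. Summary and Future Directions

Exact Bayesian incentive compatibility on continuous type spaces of constant doubling dimension does not require unbounded running time. Dithered medians give exact incentives from a fixed sample, and averaging over splits of that sample gives exact stationarity. For $\Delta\ge2$ with $2^\Delta$ an integer, the resulting exponent $\Delta+2$ is optimal among reductions with blind calls and one final call. This remains true when those reductions may be approximately incentive compatible and efficient only in expectation.

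Two questions remain open.

- *Unrestricted reductions.* The best exponent that is independent of $n$ lies between $\Delta$ and $\Delta+2$. By Theorem 6.3(ii), a reduction that beats $\Delta+2$ must make $\Omega(\epsilon^{-2})$ calls that are not blind.
- *Polylogarithmic overhead in polynomial time.* We obtain $\tilde O(\epsilon^{-\Delta-2})$ calls only in quasi-polynomial time. The sole obstacle is the number of seeds in Lemma 3.3.
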